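\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[left=2.75cm,right=2.65cm,top=2.8cm,bottom=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{stmaryrd}
\usepackage{array,booktabs}
\usepackage{microtype}
\usepackage{indentfirst}
\allowdisplaybreaks
\makeatletter
\renewcommand\section{\@startsection{section}{1}{\z@}{-3.5ex \@plus -1ex \@minus -.2ex}{2.3ex \@plus .2ex}{\centering\normalfont\Large\bfseries}}
\renewcommand\subsection{\@startsection{subsection}{2}{\z@}{-3.25ex\@plus -1ex \@minus -.2ex}{1.5ex \@plus .2ex}{\normalfont\large\bfseries}}
\makeatother
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\dn}{{\downarrow}}
\newcommand{\head}[1]{\par\medskip\textbf{#1}}
\newcommand{\done}{\hfill\(\square\)\par\medskip}
\begin{document}
\begin{center}\LARGE\bfseries A Short Completeness Proof for the\\ Dynamic Logic of Preference Lifting\end{center}
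\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} Chang's logic of preference lifting is a countable two-dimensional hybrid logic over classical propositional logic, in which a formula is evaluated at a world and at an index standing for a lifting scheme. Its main theorem is soundness and strong completeness, for arbitrary frames and for preorders. This paper gives a shorter proof. The main observation is that a side formula can be stored as a test inside a modality, so that one application of the rule BG removes a Henkin witness axiom from a derivation. Completeness then follows from propositional compactness and a truth lemma. The proof needs no Paste rule, no construction of pasted sets, no naming of variables and no canonical accessibility relation. It also shows that the Back axiom and both substitution rules of the system are redundant.

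\noindent\textbf{Keywords:} dynamic preference logic; preference lifting; hybrid logic; \mbox{completeness}

\section{Introduction}

\subsection{Overview}

A preference between worlds can be extended to sets of worlds in many ways, and an agent may pass from one such lifting scheme to another while ranking the worlds as before. To describe this, Chang~\cite{chang} introduces a hybrid language \(L_p\) with names for both worlds and schemes, together with an axiom system \(H^2_{PDL}\). The main result, Theorems 4.1 and 4.10 and Corollary 4.11 of~\cite{chang}, is that the system is sound and strongly complete, and that two further axioms make it so for preorders.

Consider what a completeness proof has to supply. Let \(B\) say that \(\varphi\) holds at every \(\rho\)-successor of a named world, and let \(B(u)\) say that \(\varphi\) holds at \(u\) if \(u\) is such a successor. A model built from names needs a counterexample \(u\) for every false \(B\). We can demand one by assuming \(B(u)\to B\) for a new name \(u\), but we must then be able to discharge this assumption. The rule BG passes from \(B(u)\) to \(B\), and it would do the job if it allowed a side formula \(\theta\). In \(L_p\) it already does. If \(\theta\) is a Boolean combination of @-formulas, replacing \(\rho\) by \((?\neg\theta);\rho\) turns \(B(u)\) into \(\theta\vee B(u)\) and \(B\) into \(\theta\vee B\).

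We therefore assume all the witness axioms at once, apply propositional compactness, and discharge the finitely many that remain. The model is obtained from a table of truth values by identifying equal rows and equal columns. This proves Chang's theorem in full, with the conventions explained in Sections 2.2 and 3.1, which the original proof also relies on. The only result we quote is the compactness theorem for propositional logic.

Section 2 recalls the language and its interpretation. Section 3 states the axioms and proves soundness and completeness. The completeness argument consists of Lemmas 3.2--3.4 and Theorem 3.5.

\subsection{Related Work}

Completeness for hybrid logics is usually proved with maximally consistent sets that contain a name and enough witnesses~\cite{bt}. Blackburn and ten Cate~\cite{btc} treat the rules Name and BG, from which they derive the Paste rule that drives the construction. Sano~\cite{sano} axiomatizes products with two sorts of nominals. Schr\"oder and Pattinson~\cite{sp} work with sets of @-formulas, as we essentially do, and proceed through an extended Lindenbaum lemma, an existence lemma and a truth lemma. The proof in~\cite{chang} belongs to this line of work, and it is the only earlier proof for \(H^2_{PDL}\) that we know.

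The techniques we combine have earlier sources. Witnesses are due to Henkin~\cite{henkin}, and their introduction by implications goes back to Hasenjaeger~\cite{hasenjaeger}. Barwise~\cite{barwise} presents the resulting reduction of first-order logic to propositional compactness. Moving a hypothesis into a test, so that a rule can be applied under it, is familiar from the combinatory dynamic logic of Passy and Tinchev~\cite{pt}. Models made of equivalence classes of nominals are standard~\cite{brauner}, and identifying equal rows and columns is known for Chu spaces as the biextensional collapse.

Our contribution is to apply the test device to BG and to organize the proof around it. The proof is still of Henkin type. Compactness takes the place of the ordinary Lindenbaum lemma, and the truth lemma still has a case for each constructor. Table 1.1 shows what is saved. In particular, our argument applies to a subsystem that lacks an axiom and two rules used in~\cite{chang}.

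\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.53\textwidth}>{\raggedright\arraybackslash}p{0.41\textwidth}@{}}
\toprule
Step in~\cite{chang} & Present proof\\
\midrule
Paste from Back, Name and BG, then the stagewise construction of a pasted set (Lemma 4.2) & One use of BG per witness (Lemma 3.3), and compactness\\
Naming all variables by SubW and SubL (Lemma 4.2) & Not needed\\
A family of pasted sets and a map combining its two coordinates (4.3--4.6) & Equal rows and columns of one table are identified\\
Canonical relation and its characterization by names (4.7, 4.8) & The relation is read from the table\\
\bottomrule
\end{tabular}

\smallskip
Table 1.1: Comparison of the Two Proofs
\end{center}

\section{Syntax and Semantics}

This section recalls the definitions of~\cite{chang} and proves the one fact about substitution that we need.

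\subsection{Syntax}

Fix disjoint countably infinite sets of atoms \(p\), world nominals \(i\), world variables \(x,y,z\), scheme nominals \(k\) and scheme variables \(\lambda,\mu,\nu\). A \emph{term} is a nominal or a variable. The letters \(s,u,h\) range over world terms, and \(t,v\) over scheme terms.

\head{Definition 2.1:} The formulas and relation terms of \(L_p\) are generated by
\[
\begin{aligned}
\varphi&::=p\mid s\mid t\mid\neg\varphi\mid\varphi\wedge\varphi\mid @_{(s,t)}\varphi\mid\dn(x,\lambda)\varphi\mid[\rho]\varphi,\\
\rho&::=r\mid-\rho\mid\rho^{-1}\mid\rho\cup\rho\mid\rho;\rho\mid{?\varphi}.
\end{aligned}
\]
The connectives \(\to,\vee,\leftrightarrow\) are the usual abbreviations, and \(\dia\rho\varphi\) abbreviates \(\neg[\rho]\neg\varphi\). The \emph{rank} of \(p,s,t,r\) is \(0\). The rank of a compound expression is one more than the largest rank of its immediate constituents.

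\medskip
The substitution \([s/x,t/\lambda]\) replaces \(x,\lambda\) by \(s,t\) in atomic formulas and in subscripts of @, and commutes with the constructors other than \(\dn\). At a binder,
\[
(\dn(y,\mu)\alpha)[s/x,t/\lambda]=\dn(y',\mu')\bigl(\alpha[y'/y,\mu'/\mu][s/x,t/\lambda]\bigr),
\]
where \(y',\mu'\) are any variables that do not occur in \(\alpha\) and differ from \(x,s,\lambda,t\). Every such choice is permitted. Substitution preserves rank.

\subsection{Semantics}

A \emph{frame} \(\dia{W,Lf,R}\) consists of nonempty sets \(W\) and \(Lf\) and a relation \(R\subseteq W\times W\). As in the satisfaction clauses and the canonical model of~\cite{chang}, the members of \(Lf\) are indices with no further structure. A \emph{model} \(M\) adds a set \(V(p)\subseteq W\) for each atom and a denotation for each nominal. An \emph{assignment} \(g\) gives a denotation to each variable. Thus terms have denotations \(\sem s\in W\) and \(\sem t\in Lf\).

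\head{Definition 2.2:} Satisfaction is classical for \(\neg\) and \(\wedge\), and
\[
\begin{aligned}
M,g,w,l\vDash p&\iff w\in V(p),\\
M,g,w,l\vDash s&\iff w=\sem s,\\
M,g,w,l\vDash t&\iff l=\sem t,\\
M,g,w,l\vDash @_{(s,t)}\varphi&\iff M,g,\sem s,\sem t\vDash\varphi,\\
M,g,w,l\vDash\dn(x,\lambda)\varphi&\iff M,g[x\mapsto w,\lambda\mapsto l],w,l\vDash\varphi,\\
M,g,w,l\vDash[\rho]\varphi&\iff M,g,w',l\vDash\varphi\text{ whenever }(w,w')\in\sem\rho^{M,g,l}.
\end{aligned}
\]
Here \(\sem r^{M,g,l}=R\) and \(\sem{?\varphi}^{M,g,l}=\{(w,w)\mid M,g,w,l\vDash\varphi\}\). The constructors \(-\rho\), \(\rho^{-1}\), \(\rho\cup\sigma\) and \(\rho;\sigma\) denote complement in \(W\times W\), converse, union and composition. We write \(\Gamma\vDash\varphi\) if every \(M,g,w,l\) that satisfies \(\Gamma\) satisfies \(\varphi\).

\medskip
An immediate induction shows that changing the denotation of a term does not affect expressions in which that term does not occur.

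\head{Lemma 2.3 (Substitution):} Let \(g'=g[x\mapsto\sem s,\lambda\mapsto\sem t]\). Then
\[
M,g,w,l\vDash\varphi[s/x,t/\lambda]\iff M,g',w,l\vDash\varphi,
\qquad
\sem{\rho[s/x,t/\lambda]}^{M,g,l}=\sem\rho^{M,g',l}.
\]

\textbf{Proof:} Use induction on rank. Every case except \(\varphi=\dn(y,\mu)\alpha\) is immediate from the definitions. In that case, two uses of the induction hypothesis show that the left side holds if and only if \(\alpha\) holds at \((w,l)\) under \(g'[y'\mapsto w,\mu'\mapsto l][y\mapsto w,\mu\mapsto l]\). The update of \(y',\mu'\) can be dropped because they do not occur in \(\alpha\). What remains is the right side. \done

\section{Axiom System}

We first list the system and check its soundness, and then give the new completeness argument.

\subsection{Axiom System and Soundness}

The propositional part of \(H^2_{PDL}\) is classical logic, which we take to supply all instances of tautologies in \(\neg\) and \(\wedge\).\footnote{In~\cite{chang} this part is displayed as three axioms (1)--(3) for \(\neg\) and \(\to\), and the classical laws of \(\wedge\) are used freely. They have to be understood as included. Otherwise, with \(\varphi\to\psi\) defined as \(\neg(\varphi\wedge\neg\psi)\), the system would remain sound if every conjunction of the form \(\varphi\wedge p\) were declared false, and \(p\to(p\wedge p)\) would be underivable.} The other axioms keep their numbers from~\cite{chang}.

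\head{Modal and hybrid axioms:}
\begin{gather}
[\rho](\varphi\to\psi)\to([\rho]\varphi\to[\rho]\psi)\tag{4}\\
@_{(s,t)}(\varphi\to\psi)\to(@_{(s,t)}\varphi\to @_{(s,t)}\psi)\tag{5}\\
@_{(s,t)}\varphi\leftrightarrow\neg @_{(s,t)}\neg\varphi\tag{6}\\
@_{(s,t)}(s\wedge t)\tag{7}\\
@_{(u,v)}@_{(s,t)}\varphi\leftrightarrow @_{(s,t)}\varphi\tag{8}\\
(s\wedge t)\to(@_{(s,t)}\varphi\leftrightarrow\varphi)\tag{9}\\
\dia\rho @_{(s,t)}\varphi\to @_{(s,t)}\varphi\qquad\text{(Back)}\tag{10}\\
@_{(s,t)}(\dn(x,\lambda)\varphi\leftrightarrow\varphi[s/x,t/\lambda])\tag{11}
\end{gather}
In~\cite{chang}, axiom (11) is stated with a side condition, but the truth lemma applies it to every binder. Remark 3.7 shows that the condition does not change the set of theorems.

\head{Axioms for relation terms:}
\begin{gather}
@_{(s,t)}\dia{-\rho}u\leftrightarrow\neg @_{(s,t)}\dia\rho u\tag{12}\\
@_{(s,t)}\dia{\rho^{-1}}u\leftrightarrow @_{(u,t)}\dia\rho s\tag{13}\\
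(@_{(s,t)}\dia\rho u\wedge @_{(u,t)}\varphi)\to @_{(s,t)}\dia\rho\varphi\tag{14}\\
[\rho\cup\sigma]\varphi\leftrightarrow([\rho]\varphi\wedge[\sigma]\varphi)\tag{15}\\
[\rho;\sigma]\varphi\leftrightarrow[\rho][\sigma]\varphi\tag{16}\\
[?\psi]\varphi\leftrightarrow(\psi\to\varphi)\tag{17}
\end{gather}

\head{Rigidity axioms:}
\begin{gather}
@_{(s,t)}p\leftrightarrow @_{(s,v)}p\tag{18}\\
@_{(s,t)}u\leftrightarrow @_{(s,v)}u\tag{19}\\
@_{(s,t)}v\leftrightarrow @_{(u,t)}v\tag{20}\\
@_{(s,t)}\dia r u\leftrightarrow @_{(s,v)}\dia r u\tag{21}
\end{gather}

A \emph{box statement} is a formula \(B=@_{(s,t)}[\rho]\varphi\). Its \emph{instance} at \(u\) is
\[
B(u):=@_{(s,t)}\dia\rho u\to @_{(u,t)}\varphi.
\]

\head{Inference rules:} Besides modus ponens, the following rules apply to theorems.
\begin{itemize}
\item (Nec\(\Box\)), (Nec@): from \(\varphi\) infer \([\rho]\varphi\) and \(@_{(s,t)}\varphi\), respectively.
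\item (Name): from \(@_{(i,k)}\varphi\) infer \(\varphi\), if the nominals \(i,k\) do not occur in \(\varphi\).
\item (BG): from \(B(u)\) infer \(B\), if \(u\) is a nominal not occurring in \(B\).
\item (SubW), (SubL): replace a world nominal, respectively a scheme nominal, everywhere by a variable of its sort, without capture.
\end{itemize}
We write \(\Gamma\vdash\varphi\) if \(\vdash\bigwedge\Gamma_0\to\varphi\) for some finite \(\Gamma_0\subseteq\Gamma\).

\head{Theorem 3.1 (Soundness):} In \(H^2_{PDL}\), \(\Gamma\vdash\varphi\) implies \(\Gamma\vDash\varphi\).

\textbf{Proof:} We show that on each frame the axioms are valid and the rules preserve validity. For tautologies, (4), (5), modus ponens and necessitation this is immediate from Definition 2.2. The formula \(@_{(s,t)}\varphi\) reports the value of \(\varphi\) at a fixed point, which is the only point satisfying \(s\wedge t\). This gives (6)--(10), and Lemma 2.3 gives (11). The formula \(@_{(s,t)}\dia\rho u\) says that \((\sem s,\sem u)\in\sem\rho^{M,g,\sem t}\), which gives (12)--(14) and (21). Axioms (15)--(17) unfold the meanings of union, composition and test. Axioms (18)--(20) hold because an atomic formula depends on only one coordinate.

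Suppose that the conclusion of one of the remaining rules fails at \(M,g,w,l\). We falsify its premise on the same frame by reinterpreting nominals. For (Name), let \(i,k\) denote \(w,l\). For (BG), let \(u\) denote a successor at which the boxed formula fails. For (SubW) and (SubL), let the nominal denote the value under \(g\) of the variable that replaced it. \done

\subsection{Completeness Theorem}

Let \(H^-\) be \(H^2_{PDL}\) without (10), (SubW) and (SubL). In this subsection \(\vdash\) may be read as derivability in either system. Call a formula \emph{global} if it is a Boolean combination of formulas beginning with @.

\head{Lemma 3.2:} Each \(@_{(s,t)}\) provably commutes with the Boolean connectives. If \(\theta\) is global, then \(\vdash @_{(s,t)}\theta\leftrightarrow\theta\).

\textbf{Proof:} For \(\neg\), use (6). For \(\wedge\), apply (Nec@) and (5) to the tautologies \((\varphi\wedge\psi)\to\varphi\), \((\varphi\wedge\psi)\to\psi\) and \(\varphi\to(\psi\to(\varphi\wedge\psi))\). The second claim now follows from (8). \done

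\head{Lemma 3.3 (Witness Elimination):} Let \(B\) be a box statement, \(\theta\) a global formula, and \(u\) a world nominal occurring in neither. If \(\vdash(B(u)\to B)\to\theta\), then \(\vdash\theta\).

\textbf{Proof:} Write \(B=@_{(s,t)}[\rho]\varphi\), and put \(\sigma=(?\neg\theta);\rho\) and \(C=@_{(s,t)}[\sigma]\varphi\). For every \(\chi\), axioms (16) and (17) give \(\vdash[\sigma]\chi\leftrightarrow(\theta\vee[\rho]\chi)\). By (Nec@) and Lemma 3.2,
\[
\vdash @_{(s,t)}[\sigma]\chi\leftrightarrow(\theta\vee @_{(s,t)}[\rho]\chi).
\]
Taking \(\chi=\varphi\) and \(\chi=\neg u\), and commuting @ with \(\neg\), we get
\[
\vdash C\leftrightarrow(\theta\vee B),\qquad\vdash C(u)\leftrightarrow(\theta\vee B(u)).
\]
By propositional logic, the hypothesis yields both \(\vdash\theta\vee B(u)\) and \(\vdash B\to\theta\). The first gives \(\vdash C(u)\). Hence \(\vdash C\) by (BG), and so \(\vdash\theta\vee B\). The second now gives \(\vdash\theta\). \done

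A \emph{valuation} is a map \(e\) from formulas to \(\{0,1\}\) that obeys the truth tables for \(\neg\) and \(\wedge\). All formulas with another outermost form are thus treated as propositional letters. We call \(e\) a \emph{Henkin valuation} if it makes every theorem true and, for each box statement \(B\), makes \(B(u)\to B\) true for some \(u\).

\head{Lemma 3.4 (Truth Lemma):} For every Henkin valuation \(e\) there are \(M\) and \(g\) such that, for all \(s,t,\varphi\),
\[
M,g,\sem s,\sem t\vDash\varphi\iff e(@_{(s,t)}\varphi)=1.
\]

\textbf{Proof:} Write \(s,t\Vdash\varphi\) for the right side. By (Nec@) and Lemma 3.2, at each pair \(s,t\) the relation \(\Vdash\) holds of all theorems and obeys the truth tables. View \(\Vdash\) as a table with a row for each world term and a column for each scheme term. Let \(|s|\) and \(|t|\) be the classes of terms with the same row as \(s\) and the same column as \(t\). That is,
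\[
\begin{aligned}
|s|=|u|&\iff\text{for all }t,\varphi:\ (s,t\Vdash\varphi\text{ iff }u,t\Vdash\varphi),\\
|t|=|v|&\iff\text{for all }s,\varphi:\ (s,t\Vdash\varphi\text{ iff }s,v\Vdash\varphi).
\end{aligned}
\]
The table has three properties.
\begin{itemize}
\item[(a)] \(s,t\Vdash @_{(u,v)}\varphi\) iff \(u,v\Vdash\varphi\).
\item[(b)] \(s,t\Vdash[\rho]\varphi\) iff \(u,t\Vdash\varphi\) for every \(u\) with \(s,t\Vdash\dia\rho u\).
\item[(c)] \(s,t\Vdash u\) iff \(|s|=|u|\); and \(s,t\Vdash v\) iff \(|t|=|v|\).
\end{itemize}

Property (a) is (8). In (b), the direction from right to left is the Henkin condition. Conversely, if \(s,t\Vdash\dia\rho u\) and \(u,t\Vdash\neg\varphi\), then \(s,t\Vdash\neg[\rho]\neg\neg\varphi\) by (14). So \(s,t\nVdash[\rho]\varphi\), since (Nec\(\Box\)) and (4) give \(\vdash[\rho]\varphi\to[\rho]\neg\neg\varphi\).

For (c), axiom (7) gives \(u,t\Vdash u\), so \(|s|=|u|\) implies \(s,t\Vdash u\). Conversely, let \(s,t\Vdash u\). For every \(v\) we have \(s,v\Vdash u\wedge v\) by (19) and (7). By (9) and (a), \(s,v\Vdash\varphi\) iff \(u,v\Vdash\varphi\). Hence \(|s|=|u|\). The claim for scheme terms is symmetric, with (20) in place of (19).

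\head{The model:} Let \(W\) consist of the classes \(|s|\) and \(Lf\) of the classes \(|t|\). Let every nominal and every variable denote its own class, which also defines \(g\). Put
\[
|s|\in V(p)\iff s,t\Vdash p,\qquad |s|\,R\,|u|\iff s,t\Vdash\dia r u.
\]
These conditions do not depend on \(t\), by (18) and (21), or on the representative \(s\), by the definition of \(|s|\). If \(|u|=|h|\), then \(u,t\Vdash h\) by (c), and (14) leads from \(s,t\Vdash\dia r u\) to \(s,t\Vdash\dia r h\). So they do not depend on the representative \(u\) either.

We prove by induction on rank that, for all \(s,t,u\),
\[
M,g,|s|,|t|\vDash\varphi\iff s,t\Vdash\varphi,
\qquad
(|s|,|u|)\in\sem\rho^{M,g,|t|}\iff s,t\Vdash\dia\rho u.
\]
At rank \(0\), this is the definition of the model together with (c).

\head{Formulas:} The Boolean cases follow from the truth tables, the case of @ from (a), and the case of \([\rho]\) from (b), since every world is some \(|u|\). By Lemma 2.3, \(\dn(x,\lambda)\psi\) and \(\psi[s/x,t/\lambda]\) have the same truth value at \((|s|,|t|)\). By (11), they also have the same value under \(\Vdash\) at \(s,t\). The second formula has smaller rank, so the induction hypothesis applies.

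\head{Relation terms:} Axioms (12) and (13), and axioms (15)--(17) with \(\varphi=\neg u\), give respectively
\[
\begin{aligned}
s,t\Vdash\dia{-\rho}u&\iff s,t\nVdash\dia\rho u,\\
s,t\Vdash\dia{\rho^{-1}}u&\iff u,t\Vdash\dia\rho s,\\
s,t\Vdash\dia{\rho\cup\sigma}u&\iff s,t\Vdash\dia\rho u\text{ or }s,t\Vdash\dia\sigma u,\\
s,t\Vdash\dia{\rho;\sigma}u&\iff s,t\Vdash\dia\rho h\text{ and }h,t\Vdash\dia\sigma u\text{ for some }h,\\
s,t\Vdash\dia{?\psi}u&\iff s,t\Vdash\psi\text{ and }|s|=|u|.
\end{aligned}
\]
The fourth line also uses (b) for \([\rho][\sigma]\neg u\), and the fifth uses (c). By the induction hypothesis, the right sides are the semantic clauses for the five constructors. \done

We use propositional compactness in the following form~\cite{barwise}: if every valuation that makes a set \(T\) true makes \(\psi\) true, then \(\bigwedge T_0\to\psi\) is a tautology for some finite \(T_0\subseteq T\).

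\head{Theorem 3.5 (Completeness):} For every set \(\Gamma\) of \(L_p\)-formulas and every \(L_p\)-formula \(\varphi\), if \(\Gamma\vDash\varphi\), then \(\Gamma\vdash\varphi\) in \(H^-\), and hence in \(H^2_{PDL}\).

\textbf{Proof:} Add new world nominals \(i_0,i_1,\ldots\) and a new scheme nominal \(k_0\), and work in the enlarged language. List its box statements as \(B_1,B_2,\ldots\). Choose distinct \(u_1,u_2,\ldots\) among \(i_1,i_2,\ldots\) so that \(u_n\) does not occur in \(B_1,\ldots,B_n\). Let \(\varepsilon_n\) be the global formula \(B_n(u_n)\to B_n\). Let \(T\) consist of all theorems, all \(\varepsilon_n\), and all \(@_{(i_0,k_0)}\gamma\) with \(\gamma\in\Gamma\).

Any valuation \(e\) that makes \(T\) true is a Henkin valuation. The model of Lemma 3.4 satisfies \(\Gamma\) at \((\sem{i_0},\sem{k_0})\), and therefore satisfies \(\varphi\) there. Thus \(e(@_{(i_0,k_0)}\varphi)=1\). By compactness, modus ponens and Lemma 3.2, there are \(n\) and a finite \(\Gamma_0\subseteq\Gamma\) with
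\[
\vdash\varepsilon_n\to\Bigl(\varepsilon_{n-1}\to\cdots\to\bigl(\varepsilon_1\to @_{(i_0,k_0)}({\textstyle\bigwedge}\Gamma_0\to\varphi)\bigr)\cdots\Bigr).
\]
The consequent of this implication is global and does not contain \(u_n\), so Lemma 3.3 removes \(\varepsilon_n\). In the same way it removes \(\varepsilon_{n-1},\ldots,\varepsilon_1\) in turn. Then (Name) gives \(\vdash\bigwedge\Gamma_0\to\varphi\).

The derivation is finite. Rename its new nominals injectively to nominals of \(L_p\) that do not occur in it. This preserves axioms and rule applications, and gives a derivation of the same formula in \(L_p\). \done

\head{Corollary 3.6:} Add to \(H^-\) or to \(H^2_{PDL}\) all instances of
\[
@_{(s,t)}\dia r s,\qquad(@_{(s,t)}\dia r u\wedge @_{(u,t)}\dia r h)\to @_{(s,t)}\dia r h.
\]
The resulting system is sound and strongly complete for the frames in which \(R\) is a preorder.

\textbf{Proof:} The new axioms are valid on these frames, and the proof of Theorem 3.1 works frame by frame. For completeness, repeat the argument with the enlarged set of theorems. A Henkin valuation now makes the new axioms true, so the relation \(R\) defined in Lemma 3.4 is reflexive and transitive. \done

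\head{Remark 3.7 (The side condition on (11)):} In~\cite{chang}, each of \(x,\lambda\) in (11) is required to be free in \(\varphi\) or absent from it. These restricted instances yield all the others, already in \(H^-\). Call two formulas \emph{variants} if they differ only by renaming bound variables. Renaming the binders inside \(\varphi\) makes any instance of (11) a variant of a restricted one. So it suffices to derive \(\psi\leftrightarrow\psi'\) for variants \(\psi,\psi'\).

Take a common variant \(\chi\) whose bound variables occur in neither formula, and take new \(z,\nu,i,k\). Then \(\psi\) is a permitted value of \(\chi[i/z,k/\nu]\). Indeed, working inward, choose at each binder the variables that \(\psi\) has there as \(y',\mu'\), and use new bound variables in the auxiliary substitution \([y'/y,\mu'/\mu]\). The chosen \(y',\mu'\) are then neither free nor bound in the body concerned. The same applies to \(\psi'\). Hence
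\[
@_{(i,k)}(\dn(z,\nu)\chi\leftrightarrow\psi)\quad\text{and}\quad @_{(i,k)}(\dn(z,\nu)\chi\leftrightarrow\psi')
\]
are both restricted instances of (11). Lemma 3.2 and (Name) give \(\vdash\psi\leftrightarrow\psi'\).

\section{Conclusion}

We have reproved the soundness and strong completeness of Chang's system, for arbitrary frames and for preorders. Tests let BG discharge witness axioms directly, and the rest of the argument is propositional compactness and a comparison of the axioms with the semantic clauses. By Theorems 3.1 and 3.5, the systems \(H^-\) and \(H^2_{PDL}\) have the same theorems, so Back, SubW and SubL can be omitted.

The proof of Lemma 3.3 does not involve the binder, complement, converse or the rigidity axioms. It may therefore be useful for other hybrid logics with tests and composition, including extensions of \(L_p\) by operators that change the preference relation.

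\end{document}
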